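# Chaos and Computation in Threshold-Based Control Policies for Persistent Monitoring on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold policies for persistent monitoring are tuned with gradients from Infinitesimal Perturbation Analysis (IPA). We ask whether a single agent under such a policy must settle down, so that these gradients remain meaningful over long horizons. It need not. Take any cycle through four or more identical targets with total load below one. Arbitrarily close to a threshold matrix that clears the targets periodically, there is an open set of chaotic threshold matrices. From initial states on or near the periodic trajectory, the visiting order stays fixed and the cost barely changes, yet along a sequence of horizons with bounded gaps the IPA gradient grows exponentially. The cost also acquires exponentially many local minima along one threshold. The result extends to unequal targets under a mild load condition, and for identical targets with equal travel times it occurs next to a long-run optimal policy. We also show that zero-diagonal threshold policies simulate counter machines on every sufficiently large complete graph with distinct rational travel times and rational rates. At sufficiently small load, boundedness of the cost is then undecidable.

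## I. Introduction

In persistent monitoring on a graph, an agent travels among targets whose uncertainties grow while they are unattended and decrease while they are visited. Zhou, Cassandras, Yu and Andersson [1] proposed controlling the agent through a matrix of thresholds on these uncertainties, and optimizing this matrix by gradient descent using IPA [2]. Their one-agent analysis assumes that the state derivatives converge in time. Later work builds on the observation that simulated agents become periodic after a short transient [3].

Results on switched flow systems support this expectation. A server that empties buffers is typically periodic [4], [5]. Even for an overloaded system of three queues with exhaustive service, aperiodicity is confined to a null set of parameters [6]. Chaos is known in the dual *switched arrival* system and its variants with buffer limits [4], [7], [8], where switching is instantaneous, inflow exactly balances outflow, and the switching order is irregular. Persistent monitoring has positive travel times and spare capacity.

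In this paper we ask: **must a single threshold-controlled agent settle down, and must its IPA gradient stay bounded, at least when its visiting order is fixed and its cost is nearly optimal?** The gradient does stay bounded if the agent never waits for a neighbor's threshold (Lemma 1). Waiting changes the answer in two ways.

First, it produces chaos on an open set of thresholds that accumulates at the ordinary clearing cycle (Theorem 1). This holds for every instance with a Hamiltonian cycle satisfying a mild load condition, for initial states on or near the clearing cycle. It includes the four-target example of [1] with the initial state used there. The proof leads to a small perturbation of a planar border-collision map with a rank-one piece. Robust chaos in border-collision maps is studied in [9]–[11], and the harm that chaos does to pathwise derivatives is well known [12], [13]. Our contribution is to find such a map inside the threshold controller and to prove its boundedness and expansion.

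Second, waiting lets the agent copy timing information between targets. On a large complete graph, an agent that clears every target and follows a fixed route can run a piecewise-linear recurrent network exactly (Theorem 2). This yields undecidability (Theorem 3). Stability is known to be undecidable for specially constructed multiclass queueing systems [14], [15]. Here nothing is routed between queues, and the graph and rates are given in advance, so the program lies entirely in the thresholds. Simulating machines by piecewise-linear networks, and shrinking the encoding to keep it bounded, are ideas from [16], [17].

Section II formulates the problem. Section III analyzes the gradient near a clearing cycle, and Section IV treats zero-diagonal policies. Section V gives an explicit example, and Section VI concludes.

## II. Problem Formulation

**Target uncertainty model.** Targets $1,\dots,M$ are the nodes of an undirected graph with travel times $s_{ij}>0$. The uncertainty $R_i\ge0$ grows at rate $A_i>0$ while the agent is absent. While the agent is at $i$, it falls at rate $B_i-A_i>0$ until it reaches zero, where it stays. We set
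$$\rho_i=A_i/B_i,\qquad \alpha_i=\frac{\rho_i}{1-\rho_i},\qquad \rho=\sum_i\rho_i ,$$
and assume throughout that the total load satisfies $\rho<1$.

**Objective function.** The cost over horizon $T$ is $J_T=\frac1T\int_0^T\sum_iR_i(t)\,dt$.

**Parametric control.** We use the policy of [1], with thresholds $\Theta=(\theta_{ij})\ge0$. When the agent is at $i$, call a neighbor $j$ *ripe* if $R_j\ge\theta_{ij}$. The agent leaves as soon as $R_i\le\theta_{ii}$ and some neighbor is ripe, and it goes to the nearest ripe neighbor. The value $\theta_{ij}=\infty$ closes the directed edge $i\to j$.

Put $\tau_{ij}=\theta_{ij}/A_j$. For an unattended target write $R_j(t)=A_j(t-d_j)$, and call $t-d_j$ its *age*. If the agent arrives at $i$ at time $t$, its departure time $D$ and the new value of $d_i$ are given by
$$
\begin{aligned}
C&=t+\alpha_i(t-d_i-\tau_{ii}),\\
D&=\max\{t,\ C,\ \min_{j}(d_j+\tau_{ij})\},\\
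d_i&\leftarrow\min\{D,\ d_i+(D-t)/\rho_i\},
\end{aligned}\tag{1}
$$
where $j$ ranges over the neighbors of $i$. Here $C$ is the time at which $R_i$ reaches $\theta_{ii}$.

As in [1], a departure has type DEP1 if it is triggered by $R_i$ reaching $\theta_{ii}$. If it is triggered by a neighbor, it has type DEP2 when $R_i>0$ and DEP3 when $R_i$ has already reached zero. We count ties between these cases as DEP2.

## III. IPA Near a Clearing Cycle

IPA evaluates the exact derivative of $J_T$ wherever the event sequence is locally constant. We begin with the benign case, a version of the classical contraction argument for switched servers [4].

**Lemma 1.** *Suppose that, locally in $\Theta$, the visiting sequence is fixed and every visit begun by time $T$ ends in DEP1. Then $\|\nabla J_T\|$ is bounded by a constant depending only on the rates.*

**Proof.** Let $v_i$ be the derivative, with respect to one threshold, of $(R_i-\theta_{ii})/B_i$ sampled at the current arrival. Travel does not change $v$. The dwell time at $i$ has derivative $\Delta=v_i/(1-\rho_i)$. The visit resets $v_i$ to zero and adds $\rho_j\Delta$ to each other $v_j$, so $\|v\|_1$ drops by at least $(1-\rho)|\Delta|$.

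Summing over visits gives $\sum|\Delta|\le1/((1-\rho)\min_iB_i)$. This bounds the derivative of the time spent at each target up to any time $t$, and hence that of each $R_i(t)$. ∎

**Assumption 1.** The graph contains the cycle $1,2,\dots,M$ with $M\ge3$. Moreover, $\rho_1,\rho_2\le1/4$ and $\rho_i<1/2$ for $i\ge4$.

This holds on any Hamiltonian cycle through $M\ge4$ identical targets. After relabeling, it also holds for all rates on a complete graph with $M\ge5$: label the two smallest loads 1 and 2, and the largest 3.

Let $s_i=s_{i,i+1}$ with indices modulo $M$, and set $S=\sum_is_i$ and $P^\circ=S/(1-\rho)$. The *clearing cycle* visits the targets in order with period $P^\circ$. It dwells for $\rho_iP^\circ$ at $i$ and leaves exactly when $R_i$ reaches zero. Its average cost is
$$J^\circ=\tfrac12P^\circ\sum_iA_i(1-\rho_i).$$
Let $R^\circ$ be its state on arrival at target 1. The clearing cycle is generated by the zero-diagonal matrix $\Theta^\circ$ with
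$$\tau^\circ_{i,i+1}=(1-\rho_{i+1})P^\circ-s_i\quad(i=1,2),\qquad \tau^\circ_{i,i+1}=0\quad(i\ge3),$$
and $\tau^\circ_{ij}=2P^\circ$ on all other directed edges. Thus targets 2 and 3 ripen exactly when the agent is ready to go to them.

**Theorem 1.** *Under Assumption 1 there are $\gamma,L>0$ with the following property. For every $\epsilon>0$ there is an open set $U$ of pairs $(\Theta,R(0))$, lying within $\epsilon$ of $(\Theta^\circ,R^\circ)$ and containing pairs with $R(0)=R^\circ$, such that for an agent starting at target 1:*

*(i) Throughout $U$, the visiting order is $1,\dots,M$ forever, the uncertainties are bounded, and $\limsup_T|J_T-J^\circ|\le\epsilon$.*

*Now fix all data except $\theta_{12}$, and let it range over any interval $I$ of positive length within $U$.*

*(ii) For all but countably many $\theta_{12}\in I$, the sequence of departure types at target 1 is not eventually periodic, and for all large $T$,*
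$$\int_T^{T+L}\Big|\frac{\partial J_t}{\partial\theta_{12}}\Big|\,dt\ge e^{\gamma T}.$$

*(iii) For all large $T$, there is $t\in[T,T+L]$ such that $\theta_{12}\mapsto J_t$ has at least $e^{\gamma T}$ local minima in $I$, separated by larger values.*

The mechanism is as follows. Target 3 acts as a clock that holds the agent at target 2 slightly too long in each round. Target 2 therefore ripens later and later, until the agent has to wait for it at target 1. This wait is taken out of the dwell time at target 2, and it overcorrects. The next lemma isolates the resulting recursion.

**Lemma 2.** *Let $0<a\le1/3$, $b\ge4$ and $0\le\xi\le1/(10(b+1))$. Suppose $|g_n-1|\le\Gamma\kappa^n$ with $0<\kappa<1$. Starting from $q_1=0$, let*
$$
\begin{aligned}
z_n&=y_n-q_n,& e_n&=\max(y_n,q_n),\\
q_{n+1}&=-ae_n-\min(\xi,z_n^+),& y_{n+1}&=y_n+g_n-be_n .
\end{aligned}\tag{2}
$$
*Call $n$ a* wait *if $z_n\ge0$. A wait is* long *if $z_n>\xi$, and* short *otherwise. There is $K_0=K_0(\Gamma,\kappa)\ge1$ such that the following hold whenever $K_0\le y_1\le K_1$.*

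*(a) We have $y_n\le5$ for all $n\ge2$. The sequences $y_n,q_n$ are bounded, and successive waits are at most $N$ apart. The bounds and $N$ depend only on $b,\Gamma,\kappa,K_1$.*

*(b) Every short wait is immediately followed by a long wait.*

*(c) As long as two solutions have the same pattern of non-waits, short waits and long waits, the distance between their values of $y$ grows by a factor of at least $5/3$ from each wait to the next.*

**Proof.** Put $c=b-1-a\ge2b/3$ and $\sigma_j=\sum_{k=0}^{j-1}(-a)^k$. Then $\sigma_0=0$, and $\sigma_j\in[2/3,1]$ for $j\ge1$. Let $n$ be a wait, and write
$$Y=y_n,\qquad m=\min(\xi,z_n),\qquad G_j=g_n+\dots+g_{n+j-1}.$$
For $j\ge1$, up to and including the next wait, (2) gives
$$
\begin{aligned}
q_{n+j}&=(-a)^jY-(-a)^{j-1}m,\\
y_{n+j}&=G_j-(b\sigma_j-1)Y+b\sigma_{j-1}m,\\
z_{n+j}&=G_j-c\sigma_jY+\big(b\sigma_{j-1}+(-a)^{j-1}\big)m .
\end{aligned}\tag{3}
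$$
The terms containing $m$ have absolute value at most $0.1$. Both $b\sigma_j-1$ and $c\sigma_j$ are at least $2b/5$.

Choose $n_0\ge2$ so that $|g_j-1|\le0.1$ and $|g_1+\dots+g_j-j|\le0.1j$ for all $j\ge n_0$. Index 1 is a long wait. By (3), a large $K_0$ ensures that $y_{1+j}$ and $z_{1+j}$ are negative for $1\le j<n_0$. All later waits then have $n>n_0$. Consequently, after any wait,
$$y_{n+j}\ge0\ \text{ or }\ z_{n+j}\ge0\quad\Longrightarrow\quad G_j\le1.1j\ \text{ and }\ bY\le3j .\tag{4}$$

(a) Suppose that $Y\ge0$ and that the premise of (4) holds. Since $j3^{1-j}\le1$, we obtain
$$b|e_{n+j-1}|\le3.1,\qquad b|q_{n+j}|\le1.1 .$$
Because $y_k\le e_k$, we always have $y_{k+1}\le g_k-(b-1)e_k$. Hence $y_{n+j}\le4.2$, a bound that is trivial when the premise fails. At the next wait, also $y_{n+j}\ge q_{n+j}\ge-1.1/b$.

Suppose instead that $-1.1/b\le Y<0$. Then $z_{n+1}\ge0.9$, so $n+1$ is a long wait, and $0<y_{n+1}\le2.2$.

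Induction over the waits gives $y_n\le5$ for $n\ge2$, and $|Y|\le\max(K_1,5)$ at every wait. Since $z_{n+j}\ge0.9j-b|Y|-0.1$ for $j\ge n_0$, the gaps between waits are bounded. Boundedness of the sequences follows from (3).

(b) Let $n+j$ be a short wait and $n$ the preceding wait. By the proof of (a), $Y\ge0$, and (4) gives $bY\le3j$. Therefore $(-a)^jbY$ is nonpositive for odd $j$ and at most $2/3$ for even $j$. From $y_{n+j}\le q_{n+j}+\xi$ we get $by_{n+j}\le2/3+1/5$. It follows that
$$z_{n+j+1}\ge g_{n+j}-cy_{n+j}\ge\tfrac9{10}-\tfrac23-\tfrac15=\tfrac1{30}>\xi .$$

(c) After a long wait, $m=\xi$ for both solutions. After a short wait, the next wait has $j=1$, and $m$ does not appear in $y_{n+1}$. In both cases, (3) multiplies the difference in $y$ by $-(b\sigma_j-1)$, and $b\sigma_j-1\ge5/3$. ∎

**Proof of Theorem 1.**

**The open set.** Define
$$P=\frac{\tau_{23}+s_2-\tau_{33}}{1-\rho_3},\qquad h=\frac{(1-\rho)P-S}{\rho_2}.$$
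At $\Theta^\circ$ we have $P=P^\circ$ and $h=0$. We use $h$ as a coordinate in place of $\tau_{23}$. For constants $K,K',h_0$ chosen below, let $U$ be defined by
$$0<h<h_0,\qquad K<\frac{\tau_{12}-\tau_{12}^\circ}{h}<K+1,\qquad K'<\frac{\tau_{22}}h<K'+1,$$
together with $|R_i(0)-R_i^\circ|<A_ih$ for all $i$, and $0<\tau_{ij}-\tau^\circ_{ij}<\rho_2h/10$ for all remaining thresholds. This set is open and nonempty, and it shrinks to $(\Theta^\circ,R^\circ)$ as $h_0\to0$. Below, the constants in $O(\cdot)$ depend only on the graph and rates, and not on $K$ or $K'$.

**A candidate trajectory.** Visit the targets cyclically and impose the following branches of (1).

- At $i\ge3$, use $D=C$ and $d_i\leftarrow D-\tau_{ii}$.
- At 2, use $D=d_3+\tau_{23}$ and $d_2\leftarrow d_2+(D-t)/\rho_2$.
- At 1, use $D=\max(C,d_2+\tau_{12})$ and the full update of $d_1$.

Let $D_{i,n}$ be the departure time from $i$ in round $n$, and let $t_n$ be the arrival time at target 1. Set $a=\alpha_1\le1/3$ and $b=1/\rho_2\ge4$.

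Each round increases $d_3$ by exactly $P$. Hence $D_{2,n}$ and $D_{3,n}$ are arithmetic progressions with difference $P$. For $i\ge4$,
$$D_{i,n}=(1+\alpha_i)(D_{i-1,n}+s_{i-1})-\alpha_iD_{i,n-1},$$
where $D_{i,0}$ is the initial value of $d_i+\tau_{ii}$. Similarly, the departure times from target 1 in the absence of waiting would be
$$E_n=(1+a)t_n-aE_{n-1},$$
where $E_0$ is the initial value of $d_1+\tau_{11}$. None of these sequences depends on $\tau_{12}$ or $\tau_{22}$.

This triangular linear system is stable, because $a<1$ and $\alpha_i<1$ for $i\ge4$. Its data are within $O(h)$ of those of the clearing cycle, which has no transient. Each sequence therefore has the form $\phi+nP+O(h\kappa^n)$, where $\kappa<1$ is fixed and $\phi$ is within $O(h)$ of its clearing-cycle value.

In the limit, the dwell times of this system at targets $i\ne2$ are $\rho_iP$. Thus
$$D_{2,n}-s_1-E_n\to P-S-(\rho-\rho_2)P=\rho_2(P+h),$$
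and consequently
$$g_n:=\frac{b(D_{2,n}-s_1-E_n)-(E_{n+1}-E_n)}h=1+O(\kappa^n).\tag{5}$$

**Reduction to Lemma 2.** At the $n$-th visit to target 1, write
$$C=E_n+hq_n,\qquad d_2+\tau_{12}=E_n+hy_n .$$
Then $q_1=0$ and $D_{1,n}=E_n+he_n$. The update of $d_2$ gives $y_{n+1}=y_n+g_n-be_n$. By (1), the new value of $d_1+\tau_{11}$ is $D_{1,n}+\min(\tau_{11},hz_n^+/a)$. This gives the recursion for $q_n$ in (2), with
$$\xi=a\tau_{11}/h<1/(30b)\le1/(10(b+1)).$$
Finally, $y_1=K+O(1)$, so Lemma 2 applies when $K$ is large. Non-waits, short waits and long waits correspond to DEP1, DEP2 and DEP3, respectively.

**The candidate is the true trajectory.** We have $E_{n+1}-D_{2,n}=\tau_{12}^\circ+O(h)$. Hence, at the $n$-th departure from target 2,
$$R_2/A_2=D_{2,n}-E_{n+1}+\tau_{12}-hy_{n+1}=h\big(K-y_{n+1}+O(1)\big).\tag{6}$$
Since $y_{n+1}\le5$, we can fix $K$ so that (6) is always positive. The lower bound on $y_{n+1}$ then lets us fix $K'$ so that (6) is always less than $\tau_{22}$. This validates the branch imposed at target 2.

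With $K$ and $K'$ fixed, all dwell times and ages approach those of the clearing cycle as $h_0\to0$, uniformly over the rounds. For small $h_0$, every dwell time is positive, the successor of each $i\ge3$ is ripe on arrival at $i$, and no neighbor other than the successor is ever ripe. The candidate therefore satisfies (1). The same uniform closeness proves (i).

**Aperiodicity.** We have $\partial(hy_1)/\partial\tau_{12}=1$, while $g_n$ and $\xi$ do not depend on $\tau_{12}$. By Lemma 2(a) and (c), distinct values of $\theta_{12}$ give distinct infinite sequences of types. Only countably many such sequences are eventually periodic.

**Growth of the gradient.** For each horizon, $I$ splits into finitely many intervals on which the types are constant and the event times are affine in $\theta_{12}$. In particular, $J_t$ is continuous and piecewise quadratic in $\theta_{12}$. Discard the countably many endpoints of these intervals.

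At a wait $n$, Lemma 2 gives $|\partial(hy_n)/\partial\tau_{12}|\ge(5/3)^{(n-1)/N}$. If the wait is long, then on the following leg from target 1 to target 2,
$$R_1(t)=A_1(t-E_n-hy_n),\qquad R_2(t)=A_2(t-E_n-hy_n+\tau_{12}).$$
The other uncertainties do not depend on $\tau_{12}$. On this leg, $t\mapsto\partial(tJ_t)/\partial\tau_{12}$ is therefore affine, with slope at least $A_1(5/3)^{(n-1)/N}$ in absolute value. The integral of its absolute value over the leg is at least $A_1(5/3)^{(n-1)/N}s_1^2/4$.

Long waits are at most $N+1$ rounds apart, so every time window of a fixed length $L$ contains such a leg. Hence there is $\gamma>0$ such that the integral in (ii) is at least $e^{2\gamma T}$ for all large $T$, uniformly over the retained values of $\theta_{12}$. This proves (ii).

Integrating over $I$ and applying Fubini's theorem, we find $t\in[T,T+L]$ for which $J_t$ has total variation at least $|I|e^{2\gamma T}/L$ on $I$. Since $J_t$ is bounded uniformly in $t$, its number of maximal monotone pieces is at least a constant times $e^{2\gamma T}$. This proves (iii). ∎

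**Remark 1.** For identical targets of load $r$ and equal travel times $s$, the value $J^\circ$ is the least long-run cost of *any* trajectory on the graph. In this case the chaotic policies accumulate at a globally optimal one.

The lower bound is of a standard fluid type (cf. [18]). If $J_T$ is bounded, then $R_i(T)=O(\sqrt T)$, so the fraction $u$ of time spent at targets is at least $\rho-o(1)$. Each $R_i$ dominates a sum of triangles, one of area $Ag^2/(2(1-r))$ for each absence of length $g$. The absences have total length $(M-u)T$, and there are at most $(1-u)T/s+O(1)$ of them. By the Cauchy–Schwarz inequality,
$$\limsup_TJ_T\ge\inf_{\rho\le u<1}\frac{As(M-u)^2}{2(1-r)(1-u)}=J^\circ,$$
since the fraction is increasing in $u$.

## IV. Zero-Diagonal Case Analysis

Theorem 1 uses a small positive $\theta_{22}$. We now consider zero-diagonal policies, which the one-agent analysis of [1] recommends. Under these policies, $d_i$ is the latest departure time from $i$. Throughout this section the graph is complete, and $\delta$ is its shortest travel time.

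**Definition 1.** A *route* is a cyclic word that contains every target and has distinct consecutive letters. It is *admissible* if, whenever an occurrence of $j$ directly follows $i$, all occurrences of $i$ lie between that occurrence of $j$ and the previous one.

The condition is automatic for a pair in which $i$ or $j$ occurs only once. We assign each position of a route one of three modes: G (go), W (wait) or X (maximum).

**Lemma 3.** *For every admissible route with modes, there are a zero-diagonal $\Theta$, a periodic trajectory along the route, and $\eta>0$ with the following property. Let $x_i$ be the offset of $d_i$ from its value on the periodic trajectory. Suppose the agent leaves $k$ for $i$, the next letter is $j$, and all offsets are smaller than $\eta$ in absolute value. Then the agent goes on to $j$, and $x_i$ is updated according to the mode of this visit:*
$$\text{G: }\ x_i\leftarrow(1+\alpha_i)x_k-\alpha_ix_i,\qquad \text{W: }\ x_i\leftarrow x_j,\qquad \text{X: the larger of the two.}$$
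*For rational data, the finite thresholds and the periodic departure times are rational.*

**Proof.** Let $w_l$ be the $l$-th letter. Set $\omega_l=\delta/4$ in mode W and $\omega_l=0$ otherwise. Define the time $T_l$ between departures $l-1$ and $l$ by
$$T_l=s_{w_{l-1}w_l}+\omega_l+\rho_{w_l}\sum_{l'}T_{l'},$$
where $l'$ runs over the positions after the previous occurrence of $w_l$, up to and including $l$. Each position appears in exactly one such sum for each target. The coefficient matrix is thus nonnegative with column sums $\rho<1$, and the system has a unique solution, which is positive. On this periodic trajectory, $D-C=\omega_l/(1-\rho_{w_l})$.

By admissibility, each directed edge is used at most once per lap. Set $\tau_{w_lw_{l+1}}$ equal to the age of $w_{l+1}$ at departure $l$, reduced by $\delta/2$ in mode G. Close all unused edges.

The intended successor now ripens strictly before $C$ in mode G, strictly after $C$ in mode W, and exactly at $C$ in mode X. Any other open edge $w_l\to j'$ is used at a later visit to $w_l$, with no visit to $j'$ in between. So $j'$ is at least $\delta$ away from being ripe. All these strict inequalities survive small offsets, and (1) gives the stated updates. ∎

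Fix a target $m$, and write $\alpha=\alpha_m$ and $\lambda=1+\alpha$. A *network of size $Q$* is a map $F:\mathbb R^Q\to\mathbb R^Q$ each of whose coordinates has one of the forms
$$\lambda z_i-\alpha z_j\qquad\text{or}\qquad\lambda\max(z_i,z_j)-\alpha z_j .\tag{7}$$

**Theorem 2.** *Let $F$ be a network of size $Q$, and let the graph be complete with $M\ge12Q+1$. There are a zero-diagonal $\Theta$, a route, and $\eta>0$ with the following property. Whenever $\sup_{n\ge0}\|F^n(z)\|_\infty<\eta$, there is an initial state from which the agent follows the route forever, and the offsets of $Q$ designated targets at the start of lap $n\ge0$ are $F^{\lceil n/4\rceil}(z)$.*

**Proof.** For targets $r,r'$, let $[r'\Leftarrow r]$ denote the word $v'\,r'\,v\,r$ with modes W, W, W, G. Here $v$ and $v'$ are fresh targets, used nowhere else. By Lemma 3, this word performs
$$x_{v'}\leftarrow x_{r'},\qquad x_{r'}\leftarrow x_v,\qquad x_v\leftarrow x_r,$$
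and leaves $x_r$ unchanged. It therefore copies $r$ to $r'$ with a delay of one lap, using $v$ as a buffer.

For each coordinate $g$, take targets $Z_g,k_g,o_g$. If coordinate $g$ has inputs $i,j$ in (7), form the block
$$[m\Leftarrow Z_j]\ \ [k_g\Leftarrow Z_i]\ \ v\,k_g\,m\ \ [o_g\Leftarrow m],$$
with a fresh $v$. Give the word $v\,k_g\,m$ the modes W, G, G for the first form in (7), and W, X, G for the second. This word replaces $x_m$ by the value of (7) at inputs $x_{k_g}$ and $x_m$.

The route consists of these blocks, followed by all the words $[Z_g\Leftarrow o_g]$. This uses $12Q+1$ targets. Append each remaining target once, in mode W.

The only adjacent pairs in which both letters are repeated are the pairs $k_g\,m$. Both occurrences of $k_g$ lie in the required gap of $m$, so the route is admissible.

Let $z(n)$ be the offsets of the $Z_g$ at the start of lap $n$. The input buffers store $z(n)$ in lap $n$. The output buffers store $F(z(n))$ in lap $n+1$. This value reaches the $o_g$ and the final buffers in lap $n+2$, and the $Z_g$ in lap $n+3$. Hence $z(n+4)=F(z(n))$.

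Initialize the $Z_g$ and the input buffers from $z$, the output and final buffers from $F(z)$, and all other offsets at zero. Then $z(1)=z(2)=z(3)=F(z)$, which gives the claimed formula. Every offset that ever occurs is zero or a coordinate of some $F^n(z)$, so Lemma 3 applies at every visit. ∎

**Theorem 3.** *There is an absolute constant $M_0$ with the following property. Fix any complete graph with $M\ge M_0$ targets, distinct rational travel times, and rational rates with $\rho<1$.*

*(a) There are a zero-diagonal $\Theta$ with rational or infinite entries, a starting target, and a route such that no algorithm decides, given a rational $R(0)$, whether the agent follows the route forever.*

*(b) If $\rho$ is below a positive constant depending only on the graph, then $\Theta$ can be chosen so that no algorithm decides whether $J_T$ remains bounded.*

**Proof.** We use Minsky's theorem [19]: there is a fixed two-counter machine for which halting from given initial counter values is undecidable.

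**A circuit for the machine.** Represent a configuration by the two counters, one bit for each control state, a unit $u=1$, and a signal equal to $+1$ in the halting state and $-1$ otherwise. Make the halting state absorbing.

One step of the machine is computed using sums, differences and positive parts. Indeed, the zero test of a counter $c$ is $(u-c)^+$, and the conjunction of bits $p,p'$ is $(p+p'-u)^+$. By carrying the negative of every wire as well, we obtain a layered, positively homogeneous circuit with gates
$$y,\qquad y+y',\qquad\max(y,0),\qquad\min(y,0).$$

**A network for the circuit.** Let $p_1p_2$ be the shortest edge, and let $p_3$ be the target closest to this pair. Name the pair so that this least distance is $s'=s_{p_2p_3}$. Choose $m$ outside these three targets with $\rho_m\le1/3$. Then $\mu:=\alpha^2\lambda\le3/8$.

With one coordinate held at zero, (7) provides the maps
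$$\nu(y)=-\alpha y,\qquad \ell(y)=\lambda y,\qquad \pi(y)=\lambda y^+ .$$
Each gate, multiplied by $\mu$, can then be computed in exactly three network layers:
$$
\begin{aligned}
\mu y&=\nu\nu\ell(y),&\mu(y+y')&=\nu\big(\lambda\nu(y)-\alpha\ell(y')\big),\\
\mu\max(y,0)&=\nu\nu\pi(y),&\mu\min(y,0)&=\nu\pi\nu(y).
\end{aligned}
$$
Identify the output layer with the input layer. The resulting network has a size independent of the graph and rates.

Initialize each layer with the values it takes during the first machine step. By induction, each layer then runs through its values in successive machine steps, repeating each finitely many times. By homogeneity, the input layer runs through positive multiples of the successive configurations.

A circuit layer multiplies the supremum norm by at most $2\mu<1$, and the intermediate values are at most twice the norm of its input. So the orbit is bounded. Scaling the initial configuration by a small computable rational keeps the orbit below any prescribed $\eta$.

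**Proof of (a).** Let $Z$ be the target holding the signal. Reserve $p_1,p_2,p_3$ and three further targets $v_0,v_1,v_2$. Build the route of Theorem 2 on the other targets, and append
$$v_0\ p_3\ p_2\ p_1\ v_1\ v_2\ Z\qquad\text{with modes W, G, W, W, G, W, G.}$$
The route remains admissible and the simulation is unaffected. The offsets of $p_1$ and $v_1$ start at zero and stay there.

Open the additional edge $v_2\to p_1$, with threshold $\tau$ equal to the age of $p_1$ at the periodic departure from $v_2$. While the agent waits at $v_2$, target $p_1$ ripens at offset zero and $Z$ ripens at offset $x_Z\ne0$. The agent stays on the route if $x_Z<0$ and goes to $p_1$ if $x_Z>0$. It therefore leaves the route exactly when the machine halts. The initial state is rational and computable from the counters, which proves (a).

**Proof of (b).** Also open the three edges with
$$\tau_{p_1p_2}=2\delta,\qquad\tau_{p_2p_3}=s'+\delta,\qquad\tau_{p_3p_1}=0 .$$
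For $\rho\le1/2$, the lap time is bounded in terms of the graph alone. For small $\rho$ and $\eta$, every dwell time on the route is therefore less than $\delta$.

The new edges do not disturb the route. At $p_3$, target $p_2$ is ripe and nearer than $p_1$. At $p_2$, the age of $p_3$ is below $s'+\delta$. At $p_1$, the age of $p_2$ is below $2\delta$.

Suppose now that the agent enters $p_1$ from $v_2$. We claim that it circles $p_1,p_2,p_3$ forever, with all dwell times below $\delta$. This follows by induction from three observations.

- At $p_1$, at least two legs have passed since the agent left $p_2$. So $p_2$, the nearest neighbor, is ripe.
- At $p_2$, target $p_3$ has age at least $s'+\delta$ and is ripe. Target $p_1$ has age below $2\delta$. It is not ripe, since its route threshold spans at least three legs.
- At $p_3$, target $p_1$ is ripe. Target $p_2$ has age below $s'+\delta$. It is not ripe, since its route threshold is at least $\delta+s_{p_1v_1}+s_{v_1v_2}-\delta/2>s'+\delta$.

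In each case the chosen successor is ripe on arrival. The dwell time is thus $\alpha_i$ times an age bounded in terms of the graph, and it is below $\delta$ for small $\rho$. This completes the induction.

All other targets are then abandoned, so $J_T\to\infty$. If the machine never halts, the agent stays on the route and $J_T$ is bounded. ∎

**Remark 2.** Unlike Theorem 1, Theorem 3 depends on exact parameter values. It also uses closed edges, and we have not tried to make $M_0$ small.

## V. An Explicit Example

**One agent, four targets.** Consider the square of side 4 from [1], with $A_i=1$, $B_i=20$, $R(0)=(19,14,9,4)$, and the agent starting at target 1. For the cycle along the sides, $P^\circ=20$, $J^\circ=38$ and $\theta_{12}^\circ=\theta_{23}^\circ=15$. The given initial state is exactly $R^\circ$. Change three entries of $\Theta^\circ$ to
$$\theta_{12}\in(15.5,\,15.6),\qquad\theta_{22}=13,\qquad\theta_{23}=15.005 .$$

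Then $a=1/19$, $b=20$, $\xi=0$ and $h=8/95$. Formula (5) gives $g_1\approx1.118$, $g_2\approx0.991$ and $g_3\approx1.001$, with the error decaying like $n19^{-n}$. The proof of Lemma 2 applies with $n_0=2$ and $y_1=(\theta_{12}-15)/h\in(5.9,7.2)$. It yields $-19y_1\le y_n\le5$ for $n\ge2$.

By (6), $R_2$ lies strictly between 0 and 13 at every departure from target 2. Since $he_n<0.6$, all dwell times are positive. The candidate trajectory is therefore the true one, and conclusions (ii) and (iii) of Theorem 1 hold on this interval. The agent circles the square forever and leaves target 3 exactly periodically. Nevertheless, each wait at target 1 multiplies the sensitivity to $\theta_{12}$ by more than 17.

## VI. Conclusions

Bounded uncertainties, a fixed visiting order and a nearly optimal cost do not imply that a threshold policy has a bounded IPA gradient. Under Assumption 1, and for initial states on or near the clearing cycle, the gradient explodes on an open set of thresholds arbitrarily close to a matrix generating that cycle. On large complete graphs, zero-diagonal policies can simulate counter machines.

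Both effects come from departures triggered by a neighbor. By Lemma 1, leaving enough slack in the off-diagonal thresholds that every departure is of type DEP1 keeps the gradient bounded. We have not shown that gradient descent is drawn into the chaotic set, and it remains open how often this happens from random initial thresholds.

## References

[1] N. Zhou, C. G. Cassandras, X. Yu, and S. B. Andersson, "Optimal threshold-based control policies for persistent monitoring on graphs," arXiv:1803.02798, 2018.

[2] C. G. Cassandras, Y. Wardi, C. G. Panayiotou, and C. Yao, "Perturbation analysis and optimization of stochastic hybrid systems," *Eur. J. Control*, vol. 16, 2010.

[3] S. Welikala and C. G. Cassandras, "Asymptotic analysis for greedy initialization of threshold-based distributed optimization of persistent monitoring on graphs," arXiv:1911.02658, 2019.

[4] C. Chase, J. Serrano, and P. J. Ramadge, "Periodicity and chaos from switched flow systems: Contrasting examples of discretely controlled continuous systems," *IEEE Trans. Autom. Control*, vol. 38, 1993.

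[5] A. S. Matveev and A. V. Savkin, *Qualitative Theory of Hybrid Dynamical Systems*. Birkhäuser, 2000.

[6] I. M. MacPhee, M. V. Menshikov, S. Popov, and S. Volkov, "Periodicity in the transient regime of exhaustive polling systems," arXiv:math/0702252.

[7] C. Horn and P. J. Ramadge, "A topological analysis of a family of dynamical systems with nonstandard chaotic and periodic behavior," *Int. J. Control*, vol. 67, 1997.

[8] M. Blank and L. Bunimovich, "Switched flow systems: Pseudo billiard dynamics," arXiv:math/0408241, 2004.

[9] S. Banerjee, J. A. Yorke, and C. Grebogi, "Robust chaos," *Phys. Rev. Lett.*, vol. 80, 1998.

[10] P. Kowalczyk, "Robust chaos and border-collision bifurcations in non-invertible piecewise-linear maps," *Nonlinearity*, vol. 18, 2005.

[11] D. J. W. Simpson, "The two-dimensional border-collision normal form with a zero determinant," arXiv:2408.04790, 2024.

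[12] D. J. Lea, M. R. Allen, and T. W. N. Haine, "Sensitivity analysis of the climate of a chaotic system," *Tellus A*, vol. 52, 2000.

[13] P. Parmas, C. E. Rasmussen, J. Peters, and K. Doya, "PIPPS: Flexible model-based policy search robust to the curse of chaos," in *Proc. ICML*, 2018.

[14] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, 2002.

[15] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, 2009.

[16] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[17] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems," *Theor. Comput. Sci.*, vol. 255, 2001.

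[18] W.-M. Lan and T. L. Olsen, "Multiproduct systems with both setup times and costs: Fluid bounds and schedules," *Oper. Res.*, vol. 54, 2006.

[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
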